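\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\ar{\leftarrow}
\def\no{\mathit{not}\ }
\def\sm{\mathrm{SM}}
\def\cl{\mathrm{cl}}
\def\fix{\mathrm{fix}}

\title{On Reducing Stratified Programs to First-Order Logic\\ over Finite Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Loop formulas with variables reduce the stable model semantics of some
programs to first-order logic. We study the limits of all such reductions over
finite structures, for programs without object or function constants. Call a
query verifiable if it is computed by a stratified program whose finite stable
models are defined by a first-order sentence. The program may use auxiliary
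predicates of any arity. We prove a necessary condition for a query preserved
under homomorphisms to be verifiable. It implies that no stratified program
computing transitive closure is reducible to first-order logic over finite
structures, and it leads to two exact characterizations. A query computed by a
monadic or guarded Horn program is verifiable iff it is bounded. A query that
is computed by a linear Horn program and definable in monadic second-order
logic is verifiable iff it meets our condition, and in that case it is computed
by a Horn program for which Clark's completion is already correct over finite
structures.
\end{abstract}

\section{Introduction}

Loop formulas \cite{lz04} translate a propositional logic program into
propositional logic. Chen, Lin, Wang and Zhang \cite{clwz06} allowed them to
contain variables. Lee and Meng \cite{lm08,lm11} connected these formulas with
the second-order sentence $\sm[\Pi]$ that defines the stable models of a
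program~$\Pi$ \cite{fll11}, with the aim of replacing $\sm[\Pi]$ by a
first-order sentence. They gave sufficient conditions for this, such as the
existence of a finite complete set of loops, and pointed to transitive closure
as an obstacle.

When infinite structures are allowed, exact conditions are known. Kolaitis and
Papadimitriou \cite{kp90} proved that a Horn program is reducible to
first-order logic iff it is bounded, and Zhou and Zhang \cite{zz17} extended
this to normal programs. The underlying reason is compactness, which turns long
derivations into an infinite descending chain of atoms, like the unbounded sets
of \cite{lm08}.

Answer set programming, however, deals mostly with finite structures, where
there are no such chains. For finite structures there are sufficient conditions
for reducibility \cite{clzz11}, and game arguments that prove particular
programs irreducible \cite{czz10}. The characterization by boundedness is
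false. Consider the following program~$\Pi_1$:
\[
\begin{array}{l}
p(x,y)\ar e(x,y)\\
p(x,y)\ar e(x,z),\ p(z,y)\\
p(x,y)\ar e(x,z),\ p(z,x).
\end{array}
\]
On acyclic graphs it computes transitive closure, so it is unbounded. Yet its
finite stable models are exactly the finite models of its completion
(Lemma~\ref{lem:pi1}). We claim no novelty for this observation: as we recall,
a counterexample of this kind is among those of Ajtai and Gurevich \cite{ag94}.

The main theorem of \cite{ag94} says that a Horn query that is first-order
definable from its input is bounded. Reducibility asks for less. The sentence
sees all the predicates of the program, and only has to check them. Thus a
program may become reducible when it is rewritten, or when more predicates are
defined. We therefore ask which \emph{queries} are computed by some reducible
program. If auxiliary predicates may be guessed, or defined by recursion
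through a universal quantifier, then every Horn query is, because the order of
derivation can be recorded \cite{alzz12,kol90}. We consider auxiliary
predicates defined by stratified rules, and call the resulting queries
\emph{verifiable}.

We prove three theorems.
\begin{itemize}
\item Every verifiable query that is preserved under homomorphisms satisfies
the \emph{tube condition}: attaching a certain long tube to a finite structure
creates no new answers in that structure (Theorem~\ref{thm:tube}). This takes
the place of compactness. It shows that transitive closure is not verifiable,
whatever the number and the arities of the auxiliary predicates.

\item A Horn query is bounded iff it is verifiable and has small countermodels,
in a sense defined below (Theorem~\ref{thm:bounded}). For monadic and guarded
Horn programs the second requirement always holds. For these programs the
theorem of Kolaitis and Papadimitriou is therefore true over finite structures,
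and no stratified rewriting gets around it.

\item For queries that are computed by linear Horn programs and definable in
monadic second-order logic, the tube condition is also sufficient
(Theorem~\ref{thm:linear}). Every verifiable query of this class is computed by
nonrecursive rules together with copies of~$\Pi_1$.
\end{itemize}

The next section fixes terminology. We then show that stratified programs
collapse to first-order logic on a family of sparse graphs, and derive the tube
condition from this. The two characterizations follow.

\section{Review of Stratified Programs and Their Stable Models}

Programs in this paper have no object or function constants. A \emph{program}
is a finite set of rules whose heads are atoms and whose bodies consist of atoms
and equalities, possibly preceded by \emph{not}. Rules need not be safe. The
predicates occurring in heads are \emph{intensional}. The others are
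\emph{extensional} and belong to a finite signature~$\sigma$. By $\sm[\Pi]$ we
denote the sentence of \cite{fll11} for this list of intensional predicates.

A program is \emph{Horn} if it does not contain \emph{not}. A Horn program is
\emph{linear} if every body has at most one intensional atom. A program is
\emph{stratified} if its intensional predicates can be given levels so that, in
each rule, those in the body have at most the level of the head, and those
under \emph{not} have a smaller level. We need only one standard fact about
$\sm$. If $\Pi$ is stratified, then every $\sigma$-structure $A$ has exactly
one expansion $\Pi(A)$ satisfying $\sm[\Pi]$, and it is obtained by taking
least fixpoints level by level.

Structures are finite unless we say otherwise. An $m$-ary \emph{query} $Q$
assigns a relation $Q(A)\subseteq A^m$ to every $\sigma$-structure~$A$. A
stratified program $\Pi$ \emph{computes} $Q$ if one of its intensional
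predicates denotes $Q(A)$ in $\Pi(A)$ for every~$A$. A \emph{Horn query} is a
query computed by a Horn program. Horn queries are \emph{preserved under
homomorphisms}: if $h:A\to B$ is a homomorphism and ${\bf a}\in Q(A)$, then
$h({\bf a})\in Q(B)$.

A Horn program is \emph{bounded} if a fixed number of iterations reaches its
least fixpoint on every structure. A query is \emph{bounded} if it is a finite
union of conjunctive queries, with equality allowed. It is well known that a
Horn program is bounded iff all the queries that it computes are.

\begin{definition}
A program $\Pi$ is \emph{finitely reducible} if $\sm[\Pi]$ has the same finite
models as some first-order sentence in the signature of~$\Pi$. A query is
\emph{verifiable} if it is computed by a finitely reducible stratified program.
\end{definition}

The \emph{completion} of a program \cite{cla78} says that an intensional atom
is true iff it is the head of a rule instance with a true body. Stable models
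satisfy it. So a Horn program is finitely reducible if its completion has only
one model over each finite $\sigma$-structure.

\begin{lemma}\label{lem:pi1}
Over every finite directed graph, the completion of $\Pi_1$ has exactly one
model. In it, $p(x,y)$ holds iff there is a nonempty walk from $x$ to $y$ or an
infinite walk from~$x$.
\end{lemma}

\begin{proof}
Take any model of the completion; the stable model is one. If $p(x,y)$ holds,
follow supporting rule instances, starting from this atom. They trace a walk
from~$x$. If the process stops and never uses the third rule, the walk ends
at~$y$. If it stops and last uses the third rule at a vertex $x'$, then the walk
returns to~$x'$, so there is an infinite walk from~$x$. If it does not stop, the
walk itself is infinite.

Conversely, the first two rules give $p(x,y)$ when there is a nonempty walk from
$x$ to~$y$. An infinite walk from $x$ reaches a vertex $x'$ on a cycle. Let $z$
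be its successor on the cycle. Then $p(z,x')$ holds, the third rule gives
$p(x',y)$ for all $y$, and the second gives $p(x,y)$.
\end{proof}

From now on a \emph{graph} is undirected and has no self-loops. Its distance
function $d$ takes the value $\infty$ between different components. Distance,
components, treewidth and tree-depth of a structure refer to its Gaifman graph,
in which distinct elements are adjacent if they occur together in a tuple of
some relation.

\section{Stratified Programs on Generic Graphs}

Recursive predicates may relate distant elements, so locality arguments for
first-order logic cannot be applied directly to a stable model. In this section
we find graphs on which a stratified program defines nothing beyond local
information.

\subsection{Generic Graphs}

Let $F$ be a set of vertices of a graph~$T$. We say that $F$ is
\emph{$L$-closed} if it contains every path of length less than $L$ whose ends
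are in~$F$. A map $h$ from $F$ to a graph $G$ is a \emph{$\rho$-isometry} if
\[
\min(d_G(h(u),h(v)),\rho)=\min(d_T(u,v),\rho)\qquad\text{for all }u,v\in F.
\]
For $\rho\ge2$ such a map is injective and preserves adjacency.

\begin{definition}
Let $n\ge2$. A finite graph $G$ is \emph{$n$-generic} if its girth exceeds $n$
and there is a number $L>n$, called a \emph{witness}, with the following
property. For every forest $T$ with at most $nL$ vertices, every $L$-closed set
$F$ in $T$, and every $\rho$ with $2\le\rho\le n$, each $\rho$-isometry
$F\to G$ extends to a $\rho$-isometry $T\to G$.
\end{definition}

An $(n+1)$-generic graph is $n$-generic. Taking $T$ to be a star and $F$ its
center, we see that all degrees in an $n$-generic graph are at least~$n$. Taking
$T$ to be a path and $F$ empty, we see that some two vertices are at distance
exactly~$n$.

\begin{prop}\label{prop:exist}
For every $n\ge2$ there is an $n$-generic graph.
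\end{prop}

The proof uses a result of Shelah and Spencer. Fix an irrational
$\alpha\in(0,1)$ and a graph with a set of vertices called roots. This rooted
graph is \emph{safe} if $|Y|>\alpha e$ for every nonempty set $Y$ of non-roots,
where $e$ counts the edges inside $Y$ or between $Y$ and the roots. It is
\emph{rigid} if $|Y|<\alpha e'$ for every such $Y$, where $e'$ counts all the
edges that meet~$Y$.

\begin{lemma}[Generic extension; \cite{ss88}, {\cite[Chapter~10]{as08}}]
\label{lem:ss}
Let $T$ be safe with root set $F$, and fix~$n$. With probability tending to $1$
as $N\to\infty$, the random graph $G_0=G(N,N^{-\alpha})$ has the following
property. Every injection $F\to G_0$ extends to an injection $h:T\to G_0$ such
that
\begin{itemize}
\item[(i)] two vertices of $T$, not both roots, are adjacent iff their images
are;
\item[(ii)] if at most $n$ further vertices form a rigid extension over the
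roots $h(T)$, then none of them is adjacent to a vertex of $h(T\setminus F)$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
Choose an irrational $\alpha$ with $1-1/n<\alpha<1$ and an integer
$L\ge 2/(1-\alpha)$. Then $L>n$.

A forest $T$ with an $L$-closed root set $F$ is safe. It suffices to check this
for a connected set $Y$ of non-roots. If $a$ edges join $Y$ to $F$, then
$e=|Y|-1+a$. For $a\le1$ the inequality is clear. For $a\ge2$, the $e$ edges
form a tree with $a$ leaves in $F$, at pairwise distances at least~$L$. A tour
around this tree uses every edge twice, so $2e\ge aL$. Hence
$|Y|>e-a\ge(1-2/L)e\ge\alpha e$.

Take $G_0$ satisfying the conclusion of Lemma~\ref{lem:ss} for all such rooted
forests with at most $nL+1$ vertices and $F\ne\emptyset$. Obtain $G$ by deleting
all the edges of $G_0$ that lie on cycles of length at most~$n$. The girth of
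$G$ exceeds~$n$.

Let $T$, $F$ and a $\rho$-isometry $h:F\to G$ be as in the definition. If $F$ is
empty, add an isolated root to $T$ and map it anywhere. Extend $h$ by
Lemma~\ref{lem:ss}, and call the vertices of $h(T\setminus F)$ \emph{new}. Then:
\begin{quote}
$(*)$ A path or cycle of $G_0$ with between $1$ and $n$ edges that starts at a
new vertex, ends in $h(T)$, and has no other vertex in $h(T)$, is the image of
an edge of~$T$.
\end{quote}
For a single edge this is (i). Otherwise any $j\ge1$ of the interior vertices
meet at least $j+1$ edges, and $j<\alpha(j+1)$ because $j<n$. So the interior
vertices form a rigid extension, contrary to~(ii).

No cycle of $G_0$ of length at most $n$ contains a new vertex. Indeed, by $(*)$,
both edges of the cycle at each new vertex come from~$T$. Since $T$ is a forest,
following the cycle in both directions from a new vertex leads to two distinct
vertices of $h(F)$. This gives a path in $T$ of length less than $L$ that has
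its ends in $F$ and leaves $F$, which is impossible. Thus $h$ maps all the edges
of $T$ to edges of $G$, and $d_G(h(u),h(v))\le d_T(u,v)$.

Conversely, take a path in $G$ from $h(u)$ to $h(v)$ of length less than $\rho$,
and cut it at its vertices in $h(T)$. A segment with a new end comes from an
edge of $T$, by~$(*)$. A segment with both ends in $h(F)$ is at least as long as
the corresponding distance in $T$, because $h$ is a $\rho$-isometry on~$F$. So
the path has length at least $d_T(u,v)$.
\end{proof}

\subsection{Locality}

The \emph{$n$-type} of a tuple ${\bf x}$ of vertices is the matrix of the
numbers $\min(d(x_i,x_j),n)$. A query on graphs is \emph{$n$-local} if there is
a set of $n$-types such that, in every $n$-generic graph, its answers are
exactly the tuples of these types. It is \emph{local} if it is $n$-local for
some $n$, and hence for all larger~$n$. An $n$-local query is defined on all
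$n$-generic graphs by a single first-order formula.

\begin{prop}\label{prop:local}
Every query on graphs that is computed by a stratified program is local.
\end{prop}

For the proof we need to know that closed sets are small.

\begin{lemma}\label{lem:closure}
In a graph of girth greater than $(k+1)L$, the least $L$-closed superset
$\cl(X)$ of a set $X$ of at most $k$ vertices has at most $kL$ vertices. It
induces a forest, and its distances truncated at $L$ are the same in this
forest as in the whole graph.
\end{lemma}

\begin{proof}
Start with $X$. While the current set is not closed, add a path of length less
than $L$ that has its ends in the set and its nonempty interior outside it. As
long as the set has at most $kL$ vertices, the girth forces these ends to lie in
different components of the induced subgraph. Each step therefore decreases the
number of components. There are at most $k-1$ steps, each adding at most $L-2$
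vertices. The remaining claims follow from the girth and from closedness.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
We use induction on levels. Choose $\rho\ge2$ such that equality, adjacency and
all the predicates of lower levels are $\rho$-local. Let $k\ge1$ bound the
arities and the number of variables in a rule.

\smallskip\noindent
\emph{Claim.} Let $G$ be $n$-generic with witness $L$, where $n\ge k,\rho$. Let
$G'$ be $\rho$-generic with girth greater than $(k+1)L$. If an atom $p({\bf x})$
of the current level holds in $G'$, and $h:\cl({\bf x})\to G$ is a
$\rho$-isometry, then $p(h({\bf x}))$ holds in~$G$.

\smallskip
We prove the claim by induction on the stage at which $p({\bf x})$ is derived.
Let $X$ be the set of values of the variables in the rule instance deriving it.
By Lemma~\ref{lem:closure}, $\cl(X)$ is a forest with at most $nL$ vertices, and
$\cl({\bf x})$ is $L$-closed in it. So $h$ extends to a $\rho$-isometry on
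$\cl(X)$. This map preserves the body atoms of the current level by the
induction hypothesis, applied to its restrictions. It preserves all other body
literals, positive or negative, by $\rho$-locality. The same rule therefore
derives $p(h({\bf x}))$ in~$G$.

\smallskip
Now suppose that a predicate $p$ of the current level is not local. Then for
every $i\ge2$ there are $i$-generic graphs $G'_i$ and $G_i$ with tuples
${\bf x}_i$ and ${\bf y}_i$ of the same $i$-type, such that $p({\bf x}_i)$ is
true in $G'_i$ and $p({\bf y}_i)$ is false in~$G_i$. Restrict $i$ to an infinite
set along which, for each pair of argument positions, either the distances in
${\bf x}_i$ and ${\bf y}_i$ equal one finite constant, or both tend to infinity.
The first alternative is an equivalence relation on positions. Call its classes
\emph{clusters}, and let $c$ bound the constants.

Fix an index $j>\max(k,\rho,4c+1)$ such that different clusters of ${\bf y}_j$
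are at distance at least $2c+\rho$. Let $L$ be a witness for the $j$-generic
graph~$G_j$. Then choose an index $i>(k+1)L$ such that different clusters of
${\bf x}_i$ are at distance at least $2c+L$.

In either graph, the \emph{hull} of a cluster is the union of the shortest paths
from its first entry to its other entries. Both girths exceed $4c+1$, so a hull
is a tree whose distances are those of the graph. A tree spanned by a tuple is
determined by the distances within the tuple. Hence corresponding hulls are
isomorphic, by maps that together send ${\bf x}_i$ to~${\bf y}_j$. Different
hulls are at distance at least $L$ in $G'_i$ and at least $\rho$ in $G_j$, so
the union of these maps is a $\rho$-isometry.

Its domain is $L$-closed in $G'_i$. A path of length less than $L$ cannot join
two hulls, and if it left a hull and returned, it would give a cycle of length
less than $L+2c<(k+1)L$. So the domain contains $\cl({\bf x}_i)$. By the claim,
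$p({\bf y}_j)$ is true in $G_j$, a contradiction.
\end{proof}

\section{A Necessary Condition for Reducibility}

Let $H$ be a $\sigma$-structure and $G$ a graph with vertices $s$ and~$t$. For
$a,b\in H$ and $x\in G$ put
\[
[a,b,x]=
\begin{cases}
a & \text{if $a=b$ or $x=s$,}\\
b & \text{if $x=t\ne s$,}\\
\text{a new element }(a,b,x) & \text{otherwise.}
\end{cases}
\]
These values form the universe of a $\sigma$-structure $H[G,s,t]$. Each of its
relations $R$ consists of the tuples
\[
([a_1,b_1,x_1],\dots,[a_l,b_l,x_l])
\]
such that ${\bf a}\in R^H$, ${\bf b}\in R^H$, and $x_1,\dots,x_l$ are pairwise
equal or adjacent. The inclusion of $H$ in this structure is a homomorphism.

For $r\ge1$ we write $H^{(r)}$ for $H[G,0,r]$, where $G$ is the path
$0,1,\dots,r$. It consists of $H$ and a tube of length $r$ with cross-section
$H\times H$. The ends of the tube are attached to $H$ by the two projections,
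and the diagonal of every cross-section is identified with~$H$.

\begin{definition}
An $m$-ary query $Q$ that is preserved under homomorphisms satisfies the
\emph{tube condition} if for every finite $H$ there is an $r\ge1$ such that
\begin{equation}\label{eq:tube}
Q(H^{(r)})\cap H^m=Q(H).
\end{equation}
\end{definition}

\begin{thm}\label{thm:tube}
Every verifiable query that is preserved under homomorphisms satisfies the tube
condition.
\end{thm}

Besides Propositions~\ref{prop:exist} and~\ref{prop:local}, the proof needs two
simple lemmas.

\begin{lemma}\label{lem:maps}
Let $s\ne t$.
\begin{itemize}
\item[(a)] If $d(s,t)\le r$, there is a homomorphism $H^{(r)}\to H[G,s,t]$ that
fixes~$H$.
\item[(b)] If $d(s,t)=\infty$, there is a homomorphism $H[G,s,t]\to H$ that
fixes~$H$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), take vertices $s=x_0,\dots,x_r=t$, consecutive ones being equal or
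adjacent, and send $[a,b,i]$ to $[a,b,x_i]$. For (b), send $[a,b,x]$ to $b$ if
$x$ is in the component of $t$, and to $a$ otherwise.
\end{proof}

By (a), once (\ref{eq:tube}) holds for some $r$, it holds for all larger~$r$.

\begin{lemma}\label{lem:forest}
For every first-order formula $\psi(s,t)$ about graphs there is an $n$ such that
$\psi$ has one and the same truth value on all $(G,s,t)$ in which the girth, the
minimum degree and $d(s,t)$ are at least~$n$.
\end{lemma}

\begin{proof}
Otherwise, by compactness, each of $\psi$ and $\neg\psi$ holds in a countable
forest in which all degrees are infinite and $s,t$ lie in different components.
Passing to countable elementary extensions, we may assume that both forests have
infinitely many components. But then they are isomorphic by a map that respects
$s$ and~$t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tube}]
Let a stratified program $\Pi$ compute $Q$ by its predicate $p$, and let the
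first-order sentence $\varphi$ define the finite stable models of~$\Pi$. Using
equalities in bodies, we may assume that the arguments of every head are
distinct variables. Fix~$H$.

For every intensional $q$ of arity $l$ and all ${\bf a},{\bf b}\in H^l$, define a
query on graphs: $q_{{\bf a},{\bf b}}(s,t,x_1,\dots,x_l)$ holds in $G$ iff
\[
q([a_1,b_1,x_1],\dots,[a_l,b_l,x_l])\text{ holds in }\Pi(H[G,s,t]).
\]
These queries are computed by a stratified program. To see this, replace each
rule of $\Pi$ by one rule for every assignment of pairs $(a,b)\in H^2$ to its
variables. The variables now range over $G$, and $s,t$ are carried as additional
arguments. Since $H$ is fixed, equalities and extensional literals become
first-order conditions on $G$, which can be defined by nonrecursive rules at
lower levels. By induction on levels and stages, the new predicates are the
inverse images of the old ones under $(a,b,x)\mapsto[a,b,x]$.

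By Proposition~\ref{prop:local} there are first-order formulas
$\theta_{q,{\bf a},{\bf b}}$ that define these queries on all $n$-generic graphs,
for all large~$n$. For an \emph{arbitrary} graph $G$ with vertices $s,t$, let
$J(G,s,t)$ be the expansion of $H[G,s,t]$ in which $q$ consists of the tuples
$([a_i,b_i,x_i])_{i\le l}$ such that
$G\models\theta_{q,{\bf a},{\bf b}}(s,t,{\bf x})$. For each ${\bf c}\in H^m$
there is a first-order formula $\psi_{\bf c}$ with
\[
G\models\psi_{\bf c}(s,t)\quad\text{iff}\quad
J(G,s,t)\models\varphi\land p({\bf c}).
\]
Indeed, the atomic statements about $J(G,s,t)$ are first-order conditions
on~$G$, and an existential quantifier over its universe is a finite disjunction,
over $(a,b)$, of existential quantifiers over~$G$.

Choose $n$ large enough for all the formulas $\theta_{q,{\bf a},{\bf b}}$, and
for Lemma~\ref{lem:forest} applied to each~$\psi_{\bf c}$. We show that
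(\ref{eq:tube}) holds with $r=n$. Let ${\bf c}\in Q(H^{(n)})\cap H^m$.

Take an $n$-generic graph $G$ with vertices $s,t$ at distance~$n$. Then
$J(G,s,t)$ is a stable model of $\Pi$, and it satisfies $p({\bf c})$ by
Lemma~\ref{lem:maps}(a). So $G\models\psi_{\bf c}(s,t)$.

Now let $G'$ consist of two disjoint copies of $G$, with $s'$ in one and $t'$ in
the other. By Lemma~\ref{lem:forest}, $G'\models\psi_{\bf c}(s',t')$. Thus
$J(G',s',t')$ is a finite model of $\varphi$, hence a stable model, and it
satisfies $p({\bf c})$. This means that ${\bf c}\in Q(H[G',s',t'])$. By
Lemma~\ref{lem:maps}(b), ${\bf c}\in Q(H)$. The opposite inclusion in
(\ref{eq:tube}) holds by preservation under homomorphisms.
\end{proof}

\begin{cor}\label{cor:tc}
Let $Q$ be a binary query preserved under homomorphisms. Suppose that $Q$ relates
elements at arbitrarily large distances, but never elements of different
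components. Then $Q$ is not verifiable. In particular, no stratified program
that computes transitive closure is finitely reducible.
\end{cor}

\begin{proof}
Let $H=\{a,b\}$, with every relation consisting of the tuples $(a,\dots,a)$ and
$(b,\dots,b)$. Then $(a,b)\notin Q(H)$. Given $r$, take $(u,v)\in Q(A)$ with
$d(u,v)\ge r$. The map $x\mapsto[a,b,\min(d(u,x),r)]$ is a homomorphism
$A\to H^{(r)}$, so $(a,b)\in Q(H^{(r)})$.
\end{proof}

The corollary also applies to the same-generation query, and to the query ``some
walk from $x$ to $y$ has its label in $W$'' for any infinite language~$W$.

\section{Reducibility and Boundedness}

\subsection{Small Countermodels}

\begin{definition}
A Horn query $Q$ has \emph{small countermodels} if for every $k$ there is an $N$
with the following property. Whenever $A$ has treewidth at most $k$ and
${\bf a}\notin Q(A)$, there is a homomorphism $h:A\to H$ such that $|H|\le N$ and
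$h({\bf a})\notin Q(H)$.
\end{definition}

For instance, non-2-colorability has small countermodels, with $N=2$. The query
of $\Pi_1$ does not, because every small image of a long directed path contains a
cycle. The next theorem shows that every unbounded verifiable Horn query must
fail in this way.

\begin{thm}\label{thm:bounded}
For any Horn query $Q$, the following conditions are equivalent:
\begin{itemize}
\item[(a)] $Q$ is bounded;
\item[(b)] $Q$ is verifiable and has small countermodels.
\end{itemize}
\end{thm}

The proof combines Theorem~\ref{thm:tube} with two known facts about treewidth.

\begin{lemma}[\cite{ag94,adk06}]\label{lem:scatter}
For all $k$, $D$ and $M$, every sufficiently large graph of treewidth less than
$k$ has a set of at most $k$ vertices whose deletion leaves $M$ vertices at
pairwise distances at least~$D$.
\end{lemma}

\begin{lemma}[after \cite{no06}]\label{lem:approx}
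For every signature and all $k,\ell\ge1$ there is an $N$ such that each structure
$A$ of treewidth at most $k$ has a homomorphism $h$ to a structure $B$ with these
properties: $|B|\le N$; every element of $B$ and every tuple in a relation of $B$
is the image of one in~$A$; and every substructure of $B$ with at most $\ell$
elements has a homomorphism to~$A$.
\end{lemma}

\begin{proof}
By \cite{no06}, $A$ can be colored with a bounded number of colors so that every
set $I$ of at most $\ell$ colors induces a substructure $A_I$ of tree-depth at
most~$\ell$. Up to homomorphic equivalence there are only finitely many
structures of tree-depth at most $\ell$ \cite{no06,ros08}. So there are
homomorphisms $g_I:A_I\to C_I$ and $C_I\to A_I$, with $C_I$ of bounded size. Let
$h(v)$ record the color of $v$ and the values $g_I(v)$ for all $I$ containing
that color, and let $B$ be the image of~$A$. Given at most $\ell$ elements of
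$B$, let $I$ be the set of their colors. The $I$-th coordinate is a homomorphism
from the substructure that they induce to~$C_I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Assume (a). Then $Q$ is computed by a nonrecursive Horn program, whose completion
has only one model over each structure. So $Q$ is verifiable. Let $\ell$ bound
the number of variables in the conjunctive queries that define~$Q$. Given
${\bf a}\notin Q(A)$, expand $A$ by the unary relations $\{a_i\}$ and apply
Lemma~\ref{lem:approx}. A match of one of the conjunctive queries at $h({\bf a})$
in $B$ would map to a match at ${\bf a}$ in~$A$. So the $\sigma$-reduct of $B$ is
the required countermodel.

Assume (b). Let $Q$ have arity $m$, and let $k\ge1$ bound the number of variables
in a rule of a Horn program computing it. Call $(A,{\bf a})$ \emph{critical} if
$A$ has treewidth less than $k$, ${\bf a}\in Q(A)$, and ${\bf a}$ is not an
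answer in any proper substructure. Unfolding a derivation into a tree and then
minimizing shows that every answer in every structure is the image of a critical
pair under a homomorphism. It therefore suffices to bound the size of critical
pairs.

Take $N$ for $k$ from the definition of small countermodels. By
Theorem~\ref{thm:tube} there is a single $r$ such that (\ref{eq:tube}) holds for
all $H$ with $|H|\le N$. Let $(A,{\bf a})$ be a sufficiently large critical pair.
By Lemma~\ref{lem:scatter} there is a set $S$ of at most $k+m$ elements,
containing ${\bf a}$, whose deletion from the Gaifman graph leaves as many
elements as we wish at pairwise distances at least $r+2$. Below, $d$ denotes
distance after this deletion.

For each of these elements $z$, the substructure $A-z$ has a countermodel of size
at most~$N$. The number of possibilities for the countermodel and for the
restriction of the homomorphism to $S$ is bounded independently of~$A$. So there
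are two of these elements $u,v$, a structure $H$ with $|H|\le N$, and
homomorphisms
\[
f:A-v\to H,\qquad g:A-u\to H
\]
that agree on $S$ and satisfy $f({\bf a})\notin Q(H)$.

For $x\notin S$ put $\lambda(x)=\min(r,\max(0,d(u,x)-1))$. Then $\lambda$ is $0$
on $u$ and its neighbors, is $r$ on $v$ and its neighbors, and changes by at most
$1$ along an edge. Define $\pi:A\to H^{(r)}$ by
\[
\pi(x)=
\begin{cases}
f(x) & \text{if }x\in S\cup\{u\},\\
g(x) & \text{if }x=v,\\
[f(x),g(x),\lambda(x)] & \text{otherwise.}
\end{cases}
\]
Consider a tuple in a relation of~$A$. If it contains $u$, then $\pi$ agrees with
$f$ on it. If it contains $v$, then $\pi$ agrees with $g$ on it. Otherwise its
images under $f$ and $g$ both belong to the relation in $H$, and the values of
$\lambda$ on it differ by at most~$1$. Its entries $x\in S$ satisfy
$\pi(x)=[f(x),g(x),i]$ for every~$i$. So in all cases its image belongs to the
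relation in $H^{(r)}$.

Thus $\pi$ is a homomorphism, and $f({\bf a})=\pi({\bf a})\in Q(H^{(r)})$. By
(\ref{eq:tube}), $f({\bf a})\in Q(H)$, a contradiction.
\end{proof}

\subsection{Guarded Programs}

We call a Horn program \emph{guarded} if, in every rule, the head has at most one
variable or all its variables occur together in one extensional atom of the body.
The rest of the body is unrestricted. Every \emph{monadic} program, that is, one
whose intensional predicates have arity at most one, is guarded.

\begin{cor}\label{cor:guarded}
For any guarded Horn program $\Pi$, the following conditions are equivalent, and
it is decidable whether they hold:
\begin{itemize}
\item[(a)] $\Pi$ is bounded;
\item[(b)] $\sm[\Pi]$ is equivalent to a first-order sentence over all
structures, finite or infinite;
\item[(c)] $\Pi$ is finitely reducible;
\item[(d)] every query computed by $\Pi$ is verifiable.
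\end{itemize}
Moreover, each single query computed by $\Pi$ is verifiable iff it is bounded.
\end{cor}

The implications from (a) to (b) to (c) to (d) are immediate, and boundedness of
guarded programs is decidable \cite{bco12}. The rest follows from
Theorem~\ref{thm:bounded} and the next lemma, a version of a result of Madelaine
\cite{mad09}.

\begin{lemma}
Every query computed by a guarded Horn program has small countermodels.
\end{lemma}

\begin{proof}
Let $\Pi$ compute $Q$ by its predicate $p$, and let ${\bf a}\notin Q(A)$. Call a
tuple \emph{guarded} if its entries are all equal or occur together in an
extensional tuple. Obtain $A^+$ from $\Pi(A)$ by adding the unary relations
$\{a_i\}$ and, for each intensional $q$, the relation $\bar q$ consisting of the
guarded tuples that are not in~$q$. All intensional tuples of $\Pi(A)$ are
guarded, so $A^+$ has the same Gaifman graph as~$A$. Apply
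Lemma~\ref{lem:approx} to $A^+$, with $\ell$ at least the arity of $p$ and the
number of variables in any rule. We obtain $h:A^+\to B$.

The structure $B$ satisfies the rules of~$\Pi$. Consider an instance with head
$q({\bf z})$ whose body is true in $B$, and a homomorphism $g$ from the
substructure on its values to~$A^+$. Then $q(g({\bf z}))$ holds in~$A^+$. Since
the rule is guarded, ${\bf z}=h({\bf v})$ for some guarded tuple ${\bf v}$
of~$A$. If $q({\bf v})$ were false, we would have $\bar q({\bf v})$, hence
$\bar q({\bf z})$ and $\bar q(g({\bf z}))$, a contradiction. So $q({\bf z})$
holds in~$B$.

Let $H$ be the $\sigma$-reduct of~$B$. If $h({\bf a})\in Q(H)$, then
$p(h({\bf a}))$ holds in $B$, because $\Pi(H)$ is the least model of the rules
over~$H$. A homomorphism from the substructure on $h({\bf a})$ to $A^+$ must send
each $h(a_i)$ to~$a_i$. This gives ${\bf a}\in Q(A)$, contrary to assumption.
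\end{proof}

\begin{example}
Reachability from a set $s$ of sources is monadic and unbounded, so it is not
verifiable. One explicit quantifier, of the kind allowed in the extended programs
of \cite{lm08}, changes this. The following program is an instance of the stage
comparison method used in \cite{kol90}:
\[
\begin{array}{l}
q(x)\ar s(x)\\
q(x)\ar e(u,x),\ q(u)\\
b(x,y)\ar s(x),\ \no s(y)\\
b(x,y)\ar e(u,x),\ q(u),\ \no s(y),\ \forall v\,(\no e(v,y)\lor b(u,v)).
\end{array}
\]
In its stable model $b(x,y)$ says that $x$ is strictly closer to the sources
than~$y$. Add to the completion the statements that $b$ is a strict partial order
and that every non-source $x$ in $q$ has a predecessor $u$ in $q$ with $b(u,x)$.
In a finite model these statements force $q$ to be correct, and induction on
distance then shows that $b$ is correct. So the program is finitely reducible,
and our lower bounds do not extend to recursion through a universal quantifier.
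\end{example}

\section{Reducibility and Completion}

Outside the guarded class there are unbounded verifiable queries. The query of
$\Pi_1$ is one; it is computed by a linear program and is definable in monadic
second-order logic. For all queries with these two properties,
Theorem~\ref{thm:tube} has a converse.

\begin{thm}\label{thm:linear}
Let $Q$ be computed by a linear Horn program and definable over finite structures
in monadic second-order logic. The following conditions are equivalent:
\begin{itemize}
\item[(a)] $Q$ is verifiable;
\item[(b)] $Q$ satisfies the tube condition;
\item[(c)] $Q$ is computed by a Horn program whose completion has exactly one
model over every finite $\sigma$-structure.
\end{itemize}
\end{thm}

A program together with the loop formulas of its singletons entails its
completion, so in case (c) no other loop formulas are needed. Clearly (c) implies
(a), and (a) implies (b) by Theorem~\ref{thm:tube}. In the rest of this section
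we assume (b) and construct the program in~(c).

\subsection{Derivations as Words}

Let $Q$ have arity $m$, and let $k\ge1$ bound the number of variables in a rule
of the linear program. We treat $x_1,\dots,x_k$ as registers. A \emph{letter} is
either a \emph{test}, which is an extensional atom in these variables, or a
\emph{reset} of one register. A \emph{run} of a word $w$ in $A$ is a sequence of
tuples from $A^k$ with one step for each letter of~$w$. At a test, the current
tuple must satisfy the atom and is left unchanged. At a reset, the named register
receives an arbitrary value. By $\fix(w)$ we denote the set of registers that $w$
never resets.

For a map $\iota:\{1,\dots,m\}\to\{1,\dots,k\}$ write
${\bf a}_\iota=(a_{\iota(1)},\dots,a_{\iota(m)})$. Let $W_\iota$ be the set of
nonempty words $w$ such that, in every structure $A$, the existence of a run of
$w$ starting at ${\bf a}$ implies ${\bf a}_\iota\in Q(A)$.

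\begin{lemma}\label{lem:words}
Every tuple in $Q(A)$ has the form ${\bf a}_\iota$, where some word in $W_\iota$
has a run in $A$ starting at~${\bf a}$.
\end{lemma}

\begin{proof}
A derivation by a linear program is a chain of rule instances. Read it from the
conclusion, keeping one register for each distinct value of the current instance.
The values in its head are already in registers. Load its other values into other
registers by resets, test its extensional atoms, and pass to the next instance.
Finish with a reset, so that the word is nonempty. Every run of this word, in any
structure, yields a derivation by the same rules.
\end{proof}

Suppose that ${\bf a},{\bf b}\in A^k$ agree on $\fix(w)$. We \emph{attach} $w$ to
$A$ at $({\bf a},{\bf b})$ as follows. Starting from ${\bf a}$, let the last reset
of each register $x_i$ load $b_i$, and let every other reset load a fresh
element. Add the fresh elements to $A$, and add all the tested tuples to its
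relations. We denote the result by $A+_{{\bf a},{\bf b}}w$. The construction has
the following property:
\begin{quote}
$(\dagger)$ A homomorphism $h:A\to C$ extends to $A+_{{\bf a},{\bf b}}w$ whenever
$w$ has a run in $C$ from $h({\bf a})$ to $h({\bf b})$.
\end{quote}

For nonempty words, write $w\approx w'$ if $\fix(w)=\fix(w')$ and, for all
$A,{\bf a},{\bf b}$ as above,
\[
Q(A+_{{\bf a},{\bf b}}w)\cap A^m=Q(A+_{{\bf a},{\bf b}}w')\cap A^m.
\]

\begin{lemma}
The relation $\approx$ is a congruence for concatenation and has finitely many
classes.
\end{lemma}

\begin{proof}
Attaching $uwv$ amounts to first attaching $u$ and $v$, together with the two
intermediate tuples, and then attaching $w$ between these tuples. The first step
depends on $w$ only through $\fix(w)$. Hence $w\approx w'$ implies
$uwv\approx uw'v$.

Next, $A+_{{\bf a},{\bf b}}w$ is obtained from the disjoint union of $A$ and a
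structure depending only on $w$ by identifying at most $2k$ marked elements of
the latter with entries of ${\bf a},{\bf b}$. Under such an operation the monadic
second-order theory of a given quantifier rank is determined by the theories of
that rank of the two marked parts \cite{cou90}. Mark a candidate answer in $A$ as
well, and take the rank of a formula defining~$Q$. There are finitely many
theories of this rank, so $\approx$ has finitely many classes.
\end{proof}

\subsection{Replacing Reachability by Loops}

Call a pair $({\bf a},{\bf b})$ of tuples of $A$ \emph{$w$-harmless} if the tuples
agree on $\fix(w)$ and, for every homomorphism $h:A\to C$,
\[
Q(C+_{h({\bf a}),h({\bf b})}w)\cap C^m=Q(C).
\]
This depends only on the $\approx$-class of $w$, and it is preserved by
homomorphisms. The next lemma is the only place where we use the tube condition.

\begin{lemma}\label{lem:harmless}
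\leavevmode
\begin{itemize}
\item[(a)] If $w$ has a run from ${\bf a}$ to ${\bf b}$, then $({\bf a},{\bf b})$
is $w$-harmless.
\item[(b)] If $({\bf a},{\bf b})$ is $u$-harmless and $({\bf b},{\bf c})$ is
$v$-harmless, then $({\bf a},{\bf c})$ is $uv$-harmless.
\item[(c)] Let $ww\approx w$, and let $E$ be a set of $w$-harmless pairs. Suppose
that ${\bf a}$ and ${\bf b}$ agree on $\fix(w)$, that there is an infinite
$E$-walk from ${\bf a}$, and that there is an infinite $E^{-1}$-walk
from~${\bf b}$. Then $({\bf a},{\bf b})$ is $w$-harmless.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $h:A\to C$. In (a), $(\dagger)$ gives a retraction of the enlarged structure
onto~$C$. In (b), attaching $u$ and then $v$ creates no new answers in $C^m$. By
$(\dagger)$, the structure with $uv$ attached maps to the resulting structure,
fixing~$C$.

For (c), obtain $H$ from $C$ by attaching $w$ at the image of each pair in $E$,
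one pair at a time. Then $Q(H)\cap C^m=Q(C)$. Take $r$ satisfying (\ref{eq:tube})
for~$H$. In $H$ the word $w^r$ has one run that starts at $h({\bf a})$ and another
that ends at $h({\bf b})$. The two runs agree on the registers in $\fix(w)$.

Combine them into a run in $H^{(r)}$. At a moment when a register holds $c$ in the
first run and $c'$ in the second, give it the value $[c,c',i]$, where $i$ is the
number of the copy of $w$ in which it was last reset, or $0$ if it has not been
reset. For a register in $\fix(w)$ we have $c=c'$, so the value does not depend
on~$i$. During the $j$-th copy of $w$, every other register has $i\in\{j-1,j\}$.
Hence all the tests are satisfied. The combined run starts at $h({\bf a})$ and
ends at $h({\bf b})$.

By $(\dagger)$, the structure $C+_{h({\bf a}),h({\bf b})}w^r$ maps to $H^{(r)}$,
fixing~$C$. Its answers in $C^m$ therefore belong to $Q(H^{(r)})$, hence to
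$Q(H)$, and hence to $Q(C)$. Since $w^r\approx w$, the same holds with $w$ in
place of~$w^r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
The $\approx$-classes form a finite semigroup. Let $F_0$ be the set of letters.
Let $F_{j+1}$ consist of the words in $F_j$, the products of two such words, and
the products of any positive number of words in $F_j$ that all lie in one
idempotent class. By Simon's factorization forest theorem \cite{sim90}, there is
an $n$ such that $F_n$ contains every nonempty word.

The program has a $2k$-ary predicate $E_{\gamma,j}$ for every $j\le n$ and every
class $\gamma$ that meets~$F_j$. For each letter in $\gamma$, a nonrecursive rule
puts into $E_{\gamma,0}$ the pairs connected by a run of that letter. For $j<n$
and classes $\gamma,\delta$ that meet $F_j$, we include
\[
\begin{array}{l}
E_{\gamma,j+1}({\bf x},{\bf y})\ar E_{\gamma,j}({\bf x},{\bf y})\\
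E_{\gamma\delta,j+1}({\bf x},{\bf z})\ar
   E_{\gamma,j}({\bf x},{\bf y}),\ E_{\delta,j}({\bf y},{\bf z}).
\end{array}
\]
If $\gamma$ is idempotent, we also include two copies of $\Pi_1$, with $k$-tuples
in place of vertices. The first defines $P_{\gamma,j}$ from the edge relation
$E_{\gamma,j}$, and the second defines $P'_{\gamma,j}$ from its converse. We then
add
\begin{equation}\label{eq:star}
E_{\gamma,j+1}({\bf x},{\bf y})\ar P_{\gamma,j}({\bf x},{\bf y}),\
P'_{\gamma,j}({\bf y},{\bf x}),\ \bigwedge_{x_i\in\fix(\gamma)}x_i=y_i .
\end{equation}
Finally, whenever $\gamma$ meets $W_\iota$, we include
\[
q({\bf x}_\iota)\ar E_{\gamma,n}({\bf x},{\bf y}).
\]
(If there is no such rule, $q$ is regarded as an intensional predicate with an
empty definition.)

The only recursion in this program is inside the copies of~$\Pi_1$. By
Lemma~\ref{lem:pi1} and induction along the order of the definitions, its
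completion has exactly one model over every finite structure~$A$. By the same
lemma, the first two atoms in the body of (\ref{eq:star}) hold together iff
\begin{itemize}
\item there is a nonempty $E_{\gamma,j}$-walk from ${\bf x}$ to ${\bf y}$, or
\item there are an infinite $E_{\gamma,j}$-walk from ${\bf x}$ and an infinite
$E_{\gamma,j}^{-1}$-walk from~${\bf y}$.
\end{itemize}

It follows by induction on $j$ that $E_{\gamma,j}$ contains every pair connected
by a run of a word in $\gamma\cap F_j$. By Lemma~\ref{lem:words}, $q$ therefore
contains $Q(A)$.

Conversely, by induction on $j$, every pair in $E_{\gamma,j}$ is $w$-harmless for
all $w\in\gamma$. Letters are covered by Lemma~\ref{lem:harmless}(a) and binary
products by~(b). The two alternatives for rule (\ref{eq:star}) are covered by (b)
with idempotence and by (c), respectively. Now suppose that $q({\bf a}_\iota)$ is
derived from $E_{\gamma,n}({\bf a},{\bf b})$, and take $w\in\gamma\cap W_\iota$.
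Then ${\bf a}_\iota\in Q(A+_{{\bf a},{\bf b}}w)$ by the definition of $W_\iota$,
and ${\bf a}_\iota\in Q(A)$ by harmlessness. So the program computes~$Q$.
\end{proof}

\section{Conclusion}

For programs without object or function constants, over finite structures, we
have shown the following.
\begin{itemize}
\item If a stratified program is reducible to first-order logic, by loop formulas
or in any other way, then every homomorphism-preserved query that it computes
satisfies the tube condition. Transitive closure does not.
\item For queries of guarded Horn programs, such a reduction exists only in the
bounded case.
\item For queries of linear Horn programs that are definable in monadic
second-order logic, the tube condition is exact, and the completion of a suitable
Horn program achieves every reduction that is possible.
\end{itemize}
This is not a classification of all Horn queries. We do not know whether
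Theorem~\ref{thm:linear} remains true without linearity, or without monadic
second-order definability.

The closest earlier lower bounds restrict the auxiliary predicates. The arguments
of \cite{czz10} work in the signature of a given program, and Fagin's theorem on
connectivity \cite{fag75} allows arbitrary auxiliary predicates but only unary
ones. Theorem~\ref{thm:tube} allows any arity, and restricts instead the way in
which the predicates are defined.

Several of our tools come from elsewhere. The structure $H^{(r)}$ is a variant,
with the diagonal identified, of a construction by which Larose, Loten and Tardif
\cite{llt07} characterized first-order constraint satisfaction problems. Larose
and Tesson \cite{lt09} used that construction to encode reachability. The claim in
the proof of Proposition~\ref{prop:local} is an existential pebble game argument
in the manner of \cite{kv95}. The use of minimal structures and scattered sets in
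Theorem~\ref{thm:bounded} follows \cite{ag94}. Horn queries definable in monadic
second-order logic were studied for a different purpose in \cite{bkr21}.

\end{document}
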